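# Low-Rank Kernels That Keep Every Nearest Neighbor

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-parametric kernel learning is practical when the learned kernel has low rank, and structure preserving embedding asks in addition that it reproduce the $k$-nearest-neighbor graph. Random projection approximates the geometry of the data but may change the neighbors, while known neighbor-preserving embeddings come with no guarantee on the geometry. We show that both can be kept, however small the gaps between neighbors and non-neighbors are. Any $N$ Euclidean points with spread $\Phi$ embed in dimension polynomial in $k$, $1/\varepsilon$ and $\log(N\Phi)$, with relative error $\varepsilon$ in every distance and with every ordered list of $k$ nearest neighbors unchanged. The dependence on the spread is necessary: without it, linear dimension is required even for $k=1$ and any fixed distortion. For normalized kernels and entrywise error $\varepsilon$, rank $O(k^2\varepsilon^{-2}\log N)$ suffices. We prove that this rank is optimal up to a constant factor when $k\ge4$, $\varepsilon\le c/\log^2k$ and $N\ge(k/\varepsilon)^C$.

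**Keywords:** non-parametric kernel learning, structure preserving embedding, nearest neighbors, Johnson–Lindenstrauss lemma, low-rank approximation

## 1. Introduction

*Non-Parametric Kernel Learning* (NPKL) treats the whole Gram matrix of a data set as the unknown (Hoi et al., 2007). Zhuang, Tsang, and Hoi (2011) made it much faster by replacing a semi-definite programming solver with sparse eigen-decompositions. The cost of their method depends on the rank of the kernel, which they estimate from the number of constraints. They also apply the method to *Structure Preserving Embedding* (SPE) (Shaw and Jebara, 2009), where the kernel must reproduce a given neighbor graph. This raises a basic question: what rank does a kernel need in order to stay close to the data and keep all of its nearest neighbors?

Each requirement can be met separately. The Johnson–Lindenstrauss (JL) lemma approximates all distances in logarithmic dimension, and Avdiukhin et al. (2024) realize all neighbor lists in dimension polynomial in $k$ and $\log N$. The two guarantees do not combine directly. The distances that decide a neighbor list can be arbitrarily close, so any projection error can reverse their order. Nor can all these comparisons be given a useful margin, since they may form chains whose length is proportional to $N$.

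In this paper we correct the projection error *exactly* on a sparse set of pairs and give it a favorable sign on the competing pairs. Our contributions are as follows.

1. We prove a JL lemma with exact neighbors. Dimension $(k\varepsilon^{-1}\log(N\Phi))^{O(1)}$ suffices for relative error $\varepsilon$ and unchanged neighbor lists (Theorem 4). Here the spread $\Phi$ is the ratio of the largest distance to the smallest.

2. We show that no such lemma holds for unbounded spread (Proposition 7). For fixed $k$ and $\varepsilon$, the optimal dimension is polynomially equivalent to $\min\{N,\log(N\Phi)\}$.

3. We determine the optimal rank for entrywise approximation of a normalized kernel. It is $\Theta(k^2\varepsilon^{-2}\log N)$ in the range stated in the abstract (Theorems 3 and 8). Exact neighbors therefore multiply the JL dimension by $k^2$.

4. We derive rank bounds for NPKL and SPE that depend on the local density of the constraints instead of their total number.

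Section 2 reviews related work, and Section 3 sets up the problem. Sections 4 and 5 treat additive and relative error, respectively. Section 6 proves the matching lower bound on the rank. Section 7 gives applications, and Section 8 concludes.

## 2. Background Review and Related Work

In this section we fix notation and describe the closest earlier results.

### 2.1 Notations

The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences.

- $|x|$ is the Euclidean norm, $d(x,y)=|x-y|$, and $1_A$ is the indicator of a set $A$.
- $\|\mathbf A\|$ and $\|\mathbf A\|_F$ are the operator and Frobenius norms.
- A kernel matrix $\mathbf K\succeq\mathbf 0$ is *normalized* if all its diagonal entries are 1.
- A graph is *$k$-sparse* if its edges can be oriented with out-degree at most $k$. Every subgraph then has average degree at most $2k$, so the vertices can be ordered with at most $2k$ earlier neighbors each.

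### 2.2 The Rank of a Learned Kernel

An extreme solution of a semi-definite program with $m$ linear constraints has rank at most $\sqrt{2m}$ (Pataki, 1998). Zhuang et al. (2011, Section 4.3.3) use this bound to choose how many eigenvectors to compute. With $k$ constraints per point it is of order $\sqrt{Nk}$. For SPE, which compares each neighbor with each non-neighbor, it gives no useful reduction.

### 2.3 Dimension Reduction

We use the lemma of Johnson and Lindenstrauss (1984) in the following form. Given $n\ge2$ vectors in a Hilbert space and $0<\eta\le1/2$, there is a linear map $\Pi$ into dimension $O(\eta^{-2}\log n)$ such that any two of them, possibly equal, satisfy

$$|\langle\Pi u,\Pi v\rangle-\langle u,v\rangle|\le\eta|u||v|.\tag{1}$$

Larsen and Nelson (2017) and Alon and Klartag (2017) proved by counting arguments that this dimension is optimal unless $\eta$ is very small; see Jain (2026) for the remaining range. Indyk and Naor (2007) preserve *approximate* nearest neighbors. Bartal et al. (2011) and Jain and Tu (2026) study approximate preservation of local distances. Sao (2026) quantifies the loss of neighbor rankings under random projection of Gaussian data.

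### 2.4 Neighbor-Preserving Embeddings

Frankl and Maehara (1988) realize a graph by a distance threshold, applying the JL lemma to a shifted adjacency matrix. Snoeck et al. (2025) study such realizations in general spaces. These embeddings do not prescribe the order of the neighbors. Moreover, bounds in terms of maximum degree are weak for nearest-neighbor graphs, whose in-degrees can be of order $N$.

The closest work is that of Avdiukhin et al. (2024). For ordered neighbor lists alone, they prove an upper bound polynomial in $k$ and $\log N$ and a lower bound $\Omega(k)$. They also use the idea of ordering a sparse graph and placing its vertices one at a time, on which our Lemma 1 builds. We know of no earlier dimension reduction theorem that keeps both the approximate geometry and the exact neighbors without a gap assumption.

## 3. A Framework of Exact Neighbor Preservation

In this section we state the requirement and prove a lemma used by both constructions.

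### 3.1 Neighbor Lists and Neighbor Sets

Let $X$ consist of $N>k$ points in a Euclidean space. We assume there are *no ties*: the distances from any one point to the others are distinct. They may be arbitrarily close. Let $\mathcal N(x)$ be the set of the $k$ points nearest to $x$, excluding $x$. A map $f$ *preserves the neighbor lists* if

$$|f(x)-f(y)|<|f(x)-f(y')|\quad\text{whenever }y\in\mathcal N(x)\text{ and }d(x,y)<d(x,y').$$

It *preserves the neighbor sets* if this holds whenever, in addition, $y'\notin\mathcal N(x)$. The latter is the SPE constraint with zero slack. Both notions apply to kernels through their feature vectors. Our upper bounds preserve lists, whereas our lower bound on the rank assumes only that sets are preserved.

### 3.2 Prescribing a Sparse Set of Inner Products

**Lemma 1** *Suppose each vertex of a graph on $\{1,\dots,N\}$ has at most $\kappa$ earlier neighbors, where $\kappa\ge1$. Let $0<b\le1/(100\kappa)$, and assign a number $t_{ij}\in[-b,b]$ to each edge. There are unit vectors $v_i$ in dimension $O(\kappa^{-2}b^{-4}\log N)$ with $\langle v_i,v_j\rangle=t_{ij}$ on edges and $|\langle v_i,v_j\rangle|\le18\kappa b^2$ on non-edges.*

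**Proof** Put $\mu=\kappa b^2$. By (1), there are unit vectors $u_i$ in dimension $O(\mu^{-2}\log N)$ whose mutual inner products lie in $[-\mu,\mu]$. Let $P_i$ be the set of earlier neighbors of $i$. We construct successively

$$w_i=u_i+\sum_{j\in P_i}c_{ij}u_j,\qquad|c_{ij}|\le2b,$$

so that $\langle w_i,w_l\rangle=(1+6\mu)t_{il}$ for $l\in P_i$. This is the linear system

$$\sum_{j\in P_i}\langle u_j,w_l\rangle c_{ij}=(1+6\mu)t_{il}-\langle u_i,w_l\rangle,\qquad l\in P_i.$$

By induction, $\sum_j|c_{lj}|\le1/50$. The matrix of the system thus differs from the identity by a matrix with absolute row sums at most $1/50+1.02\kappa\mu<1/10$. Since $u_i$ does not occur in $w_l$, the right side is at most $1.1b$ in absolute value. Hence a solution exists, and $|c_{ij}|\le2b$.

If $i=j$, or if $i$ and $j$ are non-adjacent, then

$$|\langle w_i,w_j\rangle-\delta_{ij}|\le4\kappa b^2+1.02^2\mu\le6\mu.$$

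Color the graph properly with $\kappa+1$ colors, and add one coordinate per color. In the coordinate of its color, give $w_i$ the nonnegative entry that brings its squared norm to $1+6\mu$. This leaves the inner products on edges unchanged and alters those on non-edges by at most $12\mu$. Finally, divide all vectors by $\sqrt{1+6\mu}$. ■

## 4. Exact Neighbors with Additive Error

A small shrinkage of the off-diagonal entries leaves enough room to cancel the projection error on a sparse graph.

**Proposition 2** *Let $\mathbf K$ be a normalized kernel on the $N$ vertices of a $k$-sparse graph. Let $0<\varepsilon<1$ and $\beta=\varepsilon/(800k)$, and assign an offset $s_{ij}\in[-\beta,\beta]$ to each edge. There is a normalized kernel $\widetilde{\mathbf K}$ of rank $O(k^2\varepsilon^{-2}\log N)$ such that*

$$\widetilde K_{ij}=(1-\varepsilon)K_{ij}+s_{ij}\ \text{ on edges},\qquad|\widetilde K_{ij}-(1-\varepsilon)K_{ij}|\le\beta/2\ \text{ on non-edges}.$$

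**Proof** Apply (1) to the feature vectors of $\mathbf K$ and normalize. This gives unit vectors $a_i$ in dimension $O(\beta^{-2}\log N)$ with $|\langle a_i,a_j\rangle-K_{ij}|\le\beta/4$. Use Lemma 1 with $\kappa=2k$, $b=2\beta/\varepsilon$ and

$$t_{ij}=\varepsilon^{-1}\big(s_{ij}+(1-\varepsilon)(K_{ij}-\langle a_i,a_j\rangle)\big).$$

Let $\widetilde{\mathbf K}$ be the Gram matrix of the vectors $(\sqrt{1-\varepsilon}\,a_i,\sqrt\varepsilon\,v_i)$. The entries on edges are as required. On non-edges the error is at most $\beta/4+18\varepsilon\kappa b^2=0.43\beta$. ■

**Theorem 3** *Let $\mathbf K$ be a normalized kernel of order $N$ without ties, and let $0<\varepsilon<1$. There is a normalized kernel $\widetilde{\mathbf K}$ of rank $O(k^2\varepsilon^{-2}\log N)$ that preserves the neighbor lists and satisfies $\max_{i,j}|\widetilde K_{ij}-K_{ij}|\le\varepsilon$.*

**Proof** Join each $i$ to $\mathcal N(i)$. Apply Proposition 2 with $\varepsilon/2$ in place of $\varepsilon$ and with every offset equal to the resulting $\beta$. The entrywise error is at most $\varepsilon/2+\beta\le\varepsilon$. If $j\in\mathcal N(i)$ and $K_{ij}>K_{il}$, then

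$$\widetilde K_{ij}=(1-\varepsilon/2)K_{ij}+\beta>(1-\varepsilon/2)K_{il}+\beta\ge\widetilde K_{il}.\qquad■$$

## 5. Exact Neighbors with Relative Error

Relative error is harder, because correcting a long edge must not disturb much shorter distances near its endpoints.

**Theorem 4** *Let $X$ have $N>k$ points, no ties, and spread at most $\Phi$, where $\Phi\ge2$. Let $0<\varepsilon\le1/2$ and $\Lambda=2k\varepsilon^{-1}\log(N\Phi)$. There is a map $f:X\to\mathbb R^r$ with $r\le\Lambda^C$ that preserves the neighbor lists and satisfies*

$$(1-\varepsilon)d(x,y)^2\le|f(x)-f(y)|^2\le(1+\varepsilon)d(x,y)^2\qquad(x,y\in X).$$

*Moreover, there is a strictly increasing function $\varphi$ such that $|f(x)-f(y)|^2=\varphi(d(x,y))$ whenever $y\in\mathcal N(x)$.*

We first add a small multi-scale Gaussian kernel, which changes distances by an increasing function. We then project, and use the added features to repair the projection. Gaussian transforms were used for approximate dimension reduction by Bartal et al. (2011) and Gottlieb and Krauthgamer (2015).

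Scale $X$ so that its nonzero distances lie in $[1,\Phi]$. In this section, $A\lesssim B$ means $A\le\Lambda^CB$.

### 5.1 A Multi-Scale Gaussian Kernel

Put $m=2k^3$ and $\ell=2\sqrt{\log(N\Phi)}$. Let $s$ range over the powers of two in $[1/(4m\ell),\Phi]$. Their number $J$ satisfies $J\lesssim1$. Choose unit vectors $g_s(x)$ with $\langle g_s(x),g_s(y)\rangle=e^{-d(x,y)^2/(2s^2)}$, and define

$$\Gamma(x)=\bigoplus_s s\,g_s(x)\otimes g_s(x).$$

The Gram matrix of $\Gamma$ is $\mathbf G=\sum_ss^2\mathbf G_s$, where $\mathbf G_s$ has entries $e^{-d(x,y)^2/s^2}$. Thus $|\Gamma(x)-\Gamma(y)|^2=\rho(d(x,y))$, where

$$\rho(t)=\sum_s2s^2(1-e^{-t^2/s^2})\le2Jt^2.$$

This kernel dominates the indicators of small isolated sets.

**Lemma 5** *Let $A_1,\dots,A_n$ be disjoint subsets of $Y\subseteq X$, each with at most $m$ points. Suppose $d(A_i,Y\setminus A_i)\ge w_i$, where $w_i\in[1,\Phi]$. Then, on $Y$,*

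$$\mathbf G\succeq\frac1{8m\ell^2}\sum_iw_i^2\,1_{A_i}1_{A_i}^\top.$$

**Proof** On a set of at most $m$ points, $\mathbf G_s\succeq\mathbf 1\mathbf 1^\top/m$. This is an instance of Vybíral's (2020) variant of the Schur product theorem. Indeed, $\sum_x\alpha_xg_s(x)g_s(x)^\top$ has rank at most $m$ and trace $\sum_x\alpha_x$, so its squared Frobenius norm is at least $(\sum_x\alpha_x)^2/m$.

Assign $A_i$ to the scale $s\in(w_i/(2\ell),w_i/\ell]$. In $\mathbf G_s$, delete the entries between each set assigned to $s$ and its complement. The deleted entries are at most $e^{-\ell^2}=(N\Phi)^{-4}$, and the remaining diagonal blocks are positive semi-definite. Summing over the scales $s\le\Phi/\ell$ gives

$$\mathbf G\succeq\frac1{4m\ell^2}\sum_iw_i^2\,1_{A_i}1_{A_i}^\top-\frac{2N\Phi^2}{\ell^2(N\Phi)^4}\mathbf I.$$

The last coefficient is at most $1/(8\ell^2)$. At the scale $s\in(1/(2\ell),1/\ell]$, diagonal dominance gives $\mathbf G_s\succeq\mathbf I/2$, so $\mathbf G\succeq\mathbf I/(8\ell^2)$. Add the two lower bounds on $\mathbf G$. ■

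### 5.2 Cells and Tree Coordinates

For $t>0$, join the pairs of points at distance less than $t$. Given $x$, take the largest $t$ for which the component of $x$ has at most $k$ points. Call that component $B$ the *cell* of $x$, and put $w_B=t$. Points of the same cell give the same $t$, so the cells partition $X$. For $x\in B$ and $y\in\mathcal N(x)$,

$$d(B,X\setminus B)\ge w_B,\qquad\operatorname{diam}B\le kw_B,\qquad d(x,y)\le kw_B.\tag{2}$$

The last inequality holds because steps of length at most $w_B$ connect $x$ to at least $k$ other points.

Take a minimum spanning tree of each cell $B$, with a root $o_B$. For a non-root vertex $z$, let $z^-$ be its parent, let $w_z=d(z,z^-)<w_B$, and let $A_z$ consist of $z$ and its descendants. For a function $H$ on $B$, define

$$\chi_z=w_z1_{A_z},\qquad\partial_zH=\frac{H(z)-H(z^-)}{w_z}.$$

For $z=o_B$, put $A_z=B$, $w_z=w_B$, $\chi_z=w_B1_B$ and $\partial_zH=H(z)/w_B$. Telescoping along the tree gives

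$$H=\sum_{z\in B}(\partial_zH)\chi_z\quad\text{on }B.\tag{3}$$

By (2) and the cut property of minimum spanning trees, $d(A_z,X\setminus A_z)\ge w_z$. Hence each $\chi_z$ is 1-Lipschitz on $X$. At any point, at most $k$ of these functions are nonzero.

Numbering the points within each cell splits the sets $A_z$ into $k$ families of disjoint sets. Lemma 5 therefore gives $\mathbf G\succeq\lambda\sum_z\chi_z\chi_z^\top$ with $\lambda=1/(8km\ell^2)$. Let $\widetilde\Gamma$ be a feature map for the difference of these two matrices. Set

$$a=\frac{\varepsilon}{8J},\qquad p(x)=\big(x,\sqrt a\,\Gamma(x),\sqrt a\,\widetilde\Gamma(x)\big),\qquad\varphi(t)=t^2+2a\rho(t).$$

Then $\varphi$ is strictly increasing and $t^2\le\varphi(t)\le(1+\varepsilon/2)t^2$. For functions $F,H$ on $X$, write $[F,H](x,y)=(F(x)-F(y))(H(x)-H(y))$. By construction,

$$\varphi(d(x,y))=|p(x)-p(y)|^2+a\lambda\sum_z[\chi_z,\chi_z](x,y).\tag{4}$$

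For distinct cells, write $B\to B'$ if some point of $B$ has one of its $k$ nearest neighbors in $B'$. Two cells are *adjacent* if there is an arc in either direction. Let $S_B$ be the union of $B$ and all $B'$ with $B\to B'$. Then $|S_B|\le m$. By (2), an arc $B\to B'$ implies $w_{B'}\le kw_B$, and consequently

$$S_B\subseteq U_B:=\{y\in X:d(y,o_B)\le3k^2w_B\}.\tag{5}$$

### 5.3 Interpolation after Projection

For a symmetric function $\Delta$ on $X\times X$ that vanishes on the diagonal, let $\|\Delta\|_*$ be the least constant such that

$$|\Delta(x,y)-\Delta(x',y)-\Delta(x,y')+\Delta(x',y')|\le\|\Delta\|_*\,d(x,x')\,d(y,y')$$

for all four points. Letting some of the points coincide gives

$$|\Delta(x,y)|\le\tfrac12\|\Delta\|_*d(x,y)^2,\qquad|\Delta(x,y)-\Delta(x,y')|\le\|\Delta\|_*\big(d(x,y')+d(y,y')\big)d(y,y').\tag{6}$$

A function $\langle\xi,P(\cdot)\rangle+\text{constant}$ is called *affine in $P$*, with *slope* $|\xi|$.

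**Lemma 6** *For $0<\eta\le\Lambda^{-C}$, there is a 2-Lipschitz map $P$ from $X$ into dimension $O(\eta^{-2}\log N)$ such that*

$$\Delta(x,y):=|P(x)-P(y)|^2-|p(x)-p(y)|^2$$

*satisfies $\|\Delta\|_*\le3\eta$, and the following hold for every $S=S_B$.*

*(a) Every function $H$ on $S$ has an extension that is affine in $P$, with slope $\lesssim\operatorname{Lip}(H)$.*

*(b) There is a function $\psi_B$, affine in $P$ with slope $\lesssim1$, that vanishes on $S$ and satisfies $\psi_B(y)\ge d(y,S)$ for all $y\in X$.*

**Proof** We first construct the necessary vectors before projecting.

Root a minimum spanning tree of $S$. For each non-root vertex $y$ of this tree, with parent $y^-$, put $e_y=(p(y)-p(y^-))/d(y,y^-)$. Apply Lemma 5 with $Y=S$ to the single subtree rooted at a non-root vertex $z$. It shows that $d(z,z^-)$ times the indicator of this subtree is a linear functional of $\Gamma$ on $S$, with norm at most $\sqrt{8m}\,\ell$. Hence there are vectors $\zeta_z$ with $|\zeta_z|\lesssim1$ and $\langle\zeta_z,e_y\rangle=\delta_{zy}$.

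Next let $\mathbf Q_s$ be the orthogonal projection onto the span of $g_s(S)$, and define

$$\psi^0(y)=32m\sum_ss\big(1-|\mathbf Q_sg_s(y)|^2\big).$$

Every term is nonnegative and vanishes on $S$. We have $|\mathbf Q_sg_s(y)|^2=\langle\mathbf Q_s,g_s(y)\otimes g_s(y)\rangle$ and $\|\mathbf Q_s\|_F^2\le m$. Thus $\psi^0=\langle\zeta,p(\cdot)\rangle+\text{constant}$ with $|\zeta|\lesssim1$.

We claim that $\psi^0(y)\ge2d(y,S)$. For $y\notin S$, choose the scale with $d(y,S)/(4m)<s\le d(y,S)/(2m)$. Translate and rescale so that $y=0$ and $s=1$. Up to an isometry,

$$g_s(x)=e^{-|x|^2/2}\bigoplus_{j\ge0}x^{\otimes j}/\sqrt{j!}.$$

Expand the polynomial

$$\prod_{z\in S}\left(1-\frac{\langle x,z\rangle}{|z|^2}\right)=\sum_j\langle T_j,x^{\otimes j}\rangle.$$

Since $|z|\ge2m$ on $S$, we have $|T_j|\le\binom mj(2m)^{-j}\le2^{-j}/j!$. The vector $\bigoplus_j\sqrt{j!}\,T_j$ therefore has norm at most 2. It is orthogonal to $g_s(S)$ and has inner product 1 with $g_s(y)$. It follows that $1-|\mathbf Q_sg_s(y)|^2\ge1/4$, which proves the claim.

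Apply (1) to all differences $p(x)-p(y)$ and to the vectors $\zeta_z,\zeta$ for all cells. These are $O(N^2)$ vectors. Put $P=\Pi p$. The bounds on $\operatorname{Lip}(P)$ and $\|\Delta\|_*$ follow directly from (1) and (4).

The matrix $(\langle\Pi\zeta_z,\Pi e_y\rangle)$ differs from the identity by entries of size $\lesssim\eta$, so its inverse has absolute row and column sums at most 2. A combination of the vectors $\Pi\zeta_z$ can therefore match all difference quotients of $H$ along the tree, with coefficients at most $2\operatorname{Lip}(H)$ in absolute value. This proves (a).

For (b), put $\psi^1=\langle\Pi\zeta,P(\cdot)\rangle$. By (1), $\operatorname{Lip}(\psi^1-\psi^0)\lesssim\eta$. Since $\psi^0$ vanishes on $S$, part (a) extends $\psi^1|_S$ with slope $\lesssim\eta$. Subtract this extension from $\psi^1$ to obtain $\psi_B$. The difference $\psi_B-\psi^0$ vanishes on $S$ and is 1-Lipschitz for small $\eta$. Hence $\psi_B\ge d(\cdot,S)$. ■

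### 5.4 Correcting the Projection

**Proof of Theorem 4** Let $\mu>0$ be small, and apply Lemma 6 with $\eta=\mu^2$. None of the exponents hidden below depends on $\mu$, so a sufficiently large power of $1/\Lambda$ will meet every smallness requirement.

*Step 1: pairs within a cell.* For non-root vertices $z,z'$ of the same cell, put $\tau_{zz'}=\frac12\partial_z\partial_{z'}\Delta$, with one operator acting on each argument. For all other pairs put $\tau_{zz'}=0$. Define

$$\Delta_1=\Delta+\sum_{z,z'}\tau_{zz'}[\chi_z,\chi_{z'}].$$

For $x,y$ in one cell, (3) shows that the sum equals $\frac12(\Delta(x,x)-2\Delta(x,y)+\Delta(y,y))=-\Delta(x,y)$. Thus $\Delta_1$ vanishes within cells. Also $|\tau_{zz'}|\le3\eta/2$, and at most $4k$ of the functions $\chi_z$ are nonzero on any four points. Hence $\|\Delta_1\|_*\lesssim\mu^2$.

*Step 2: displacing each cell.* For $z\in B$, put $H_z(y)=\partial_z\Delta_1(\cdot,y)$. This function vanishes on $B$, and its Lipschitz constant on $U_B$ is $\lesssim\mu^2$. For non-root $z$ this follows from the definition of $\|\cdot\|_*$, and for the root it follows from (6).

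Let $I_z$ be the extension of $H_z|_{S_B}$ given by Lemma 6(a). Put $F_z=I_z$ for non-root $z$, and $F_z=I_z-\mu\psi_B$ for $z=o_B$. Each $F_z$ vanishes on $B$ and has the form $2\langle\xi_z,P(\cdot)\rangle+\text{constant}$, with $|\xi_z|\lesssim\mu$. For $x\in B$, define

$$T_B(x,y)=\sum_{z\in B}\chi_z(x)F_z(y).$$

By (3),

$$\Delta_1(x,y)-T_B(x,y)=\sum_{z\in B}\chi_z(x)(H_z-I_z)(y)+\mu w_B\psi_B(y).$$

The right side is zero for $y\in S_B$. Since $0\le\chi_z\le w_B$, the Lipschitz bounds and (5) give, for small $\mu$,

$$\Delta_1(x,y)-T_B(x,y)\ge\tfrac12\mu\,w_B\,d(y,S_B)\qquad(x\in B,\ y\in U_B).\tag{7}$$

Since $\psi_B\ge0$ and $I_z$ vanishes on $B$, we also have the one-sided bound

$$T_B(x,y)\le\Lambda^C\mu^2\,w_B\,d(x,y)\qquad(x\in B,\ y\in X).\tag{8}$$

*Step 3: the embedding.* For vectors $v_z$ to be chosen, set

$$f(x)=\Big(P(x)+\sum_z\chi_z(x)\xi_z,\ \ \sqrt{a\lambda}\sum_z\chi_z(x)v_z\Big).$$

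Write $c_{zz'}=\langle\xi_z,\xi_{z'}\rangle+a\lambda(\langle v_z,v_{z'}\rangle-\delta_{zz'})$. By (4), the error $E(x,y)=|f(x)-f(y)|^2-\varphi(d(x,y))$ is

$$E=\Delta+\sum_z[\chi_z,F_z]+\sum_{z,z'}c_{zz'}[\chi_z,\chi_{z'}].\tag{9}$$

We require $c_{zz'}=\tau_{zz'}$ whenever $z,z'$ lie in one cell. Then $E$ vanishes within cells. For $x\in B$ and $y\in B'\ne B$, equation (9) becomes

$$E(x,y)=\Delta_1(x,y)-T_B(x,y)-T_{B'}(y,x)-2\sum_{z\in B,\,z'\in B'}c_{zz'}\chi_z(x)\chi_{z'}(y).\tag{10}$$

For each pair of adjacent cells, select one arc $B\to B'$ and require

$$c_{zz'}=-\tfrac12\partial_zF_{z'}\qquad(z\in B,\ z'\in B').$$

The first two terms of (10) cancel because $y\in S_B$, and the last two cancel by (3). Thus $E$ also vanishes between adjacent cells.

All prescribed values $c_{zz'}$ have size $\lesssim\mu$. In the case $z=o_B$ of the last prescription, this uses (5) and the fact that $F_{z'}$ vanishes on $B'$. We have therefore prescribed the numbers $\langle v_z,v_{z'}\rangle-\delta_{zz'}$, each of size $\lesssim\mu$, on the diagonal and on an $m$-sparse graph.

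Divide the off-diagonal targets by the products of the prescribed lengths, apply Lemma 1 with $\kappa=2m$ and $b=\Lambda^C\mu$, and restore the lengths. This gives the vectors $v_z$ in dimension $O(\mu^{-4}\log N)$. Between distinct non-adjacent cells, it gives $|c_{zz'}|\lesssim\mu^2$.

*Step 4: verification.* Equations (6) and (9) give $|E(x,y)|\lesssim\mu\,d(x,y)^2$. For small $\mu$ this is at most $\varepsilon d(x,y)^2/2$, which proves the distortion bound.

Next let $x\in B$ and $y\in B'$. We claim that

$$E(x,y)\ge0\quad\text{if }d(x,y)\le2k\max(w_B,w_{B'}).\tag{11}$$

Only distinct non-adjacent cells need attention, and by symmetry we may assume $w_B\ge w_{B'}$. Then $y\in U_B$. The set $S_B$ is disjoint from $B'$, so $d(y,S_B)\ge w_{B'}$. Using (7) for $B$ and (8) for $B'$ in (10), we obtain

$$E(x,y)\ge(\mu/2-\Lambda^C\mu^2)\,w_Bw_{B'}\ge0.$$

Finally, let $x\in B$, $y\in\mathcal N(x)$ and $d(x,y')>d(x,y)$. We have $E(x,y)=0$. If $d(x,y')\le2kw_B$, the comparison is preserved by (11) and the monotonicity of $\varphi$. Otherwise $d(x,y')>2d(x,y)$ by (2), and it is preserved by the distortion bound. The total dimension is $O(\mu^{-4}\log N)\le\Lambda^C$. ■

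### 5.5 The Dependence on the Spread

The *distortion* of a map is the ratio of the largest to the smallest value of $|f(x)-f(y)|/d(x,y)$.

**Proposition 7** *For every $n\ge1$ and $D\ge1$, there is a set of $n+1$ points without ties and with spread at most $(2D)^n$ such that every embedding of distortion at most $D$ that preserves each point's first nearest neighbor has dimension at least $n/4$.*

**Proof** Take the origin and the points $x_i=(2D)^ie_i$, where $e_1,\dots,e_n$ are orthonormal. The nearest neighbor of each $x_i$ is the origin. Assume $f(0)=0$, and put $u_i=f(x_i)/|f(x_i)|$. For $j<i$, the inequality $|f(x_i)-f(x_j)|>|f(x_i)|$ gives

$$\langle u_i,u_j\rangle<\frac{|f(x_j)|}{2|f(x_i)|}\le\frac D2(2D)^{j-i}.$$

The positive entries of the Gram matrix $\mathbf U$ of the $u_i$ thus sum to at most $2n$. The sum of all entries is nonnegative, so $\|\mathbf U\|_F^2\le\sum_{i,j}|U_{ij}|\le4n$. Hence $\operatorname{rank}\mathbf U\ge(\operatorname{tr}\mathbf U)^2/\|\mathbf U\|_F^2\ge n/4$. ■

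A nearly regular simplex requires dimension $\Omega(\log N)$ by the usual volume bound, and dimension $N-1$ always suffices. For fixed $k$ and $\varepsilon$, the optimal dimension for sets with at most $N$ points and spread at most $\Phi$ is therefore polynomially equivalent to $\min\{N,\log(N\Phi)\}$.

## 6. Optimality of the Rank

In this section we show that Theorem 3 is sharp. The local notation of Section 5 is no longer in force.

**Theorem 8** *Let $k\ge4$, $0<\varepsilon\le c/\log^2k$ and $N\ge(k/\varepsilon)^C$. There is a normalized kernel $\mathbf K$ of order $N$, without ties, such that every $\widetilde{\mathbf K}\succeq\mathbf 0$ that preserves its neighbor sets and satisfies $\max_{i,j}|\widetilde K_{ij}-K_{ij}|\le\varepsilon$ has rank at least $ck^2\varepsilon^{-2}\log N$.*

The neighbor constraints will force many embedded points to have mutual inner products at most $O(\varepsilon/k)$. The classical bounds for spherical codes would lose a logarithmic factor here. We avoid the loss by also forcing the embedding to be nearly linear on a random sample.

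### 6.1 A Bound for Vectors Correlated with a Gaussian Sample

**Lemma 9** *Let $m$ be sufficiently large and $H=m^{1/80}$. Suppose $1\le r\le q\le H$, $0<\rho\le1/6$ and $2\rho^2r\le\log H$. Let $\gamma_1,\dots,\gamma_m$ be independent standard Gaussian vectors in $\mathbb R^q$. With probability at least $1-e^{-H}$, the following holds. For every $\eta\ge0$ and all $u_1,\dots,u_m\in\mathbb R^r$ with $|u_i|\le1$ and $\langle u_i,u_j\rangle\le\eta$ for $i\ne j$,*

$$\rho\,\Big\|\frac1m\sum_iu_i\gamma_i^\top\Big\|_F^2\le8\eta+\frac1H.$$

**Proof** Let $W(z,z')\ge0$ be the density of a pair of $\rho$-correlated standard Gaussian vectors in $\mathbb R^r$ with respect to an independent pair. This is the Mehler kernel. Its integral operator has eigenvalue $\rho^j$ on the Hermite polynomials of degree $j$ (O'Donnell, 2014, Chapter 11). Thus, with $V(z,z')=\rho\langle z,z'\rangle$, the operator with kernel $W-V$ is positive semi-definite. Gaussian integration gives

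$$\mathbb EW=1,\qquad\mathbb EW^4=(1-\rho^2)^{-3r/2}(1-9\rho^2)^{-r/2}\le e^{8\rho^2r}\le H^4,\qquad\mathbb EV^4\le H^4.$$

Put $T=H^{10}$. Clip $W$ and $V$ to $[-T,T]$, obtaining $W_T$ and $V_T$, and let $h=W_T-V_T$. Each clipping changes the kernel by at most $H^2/T$ in $L^2$. Hence the operator $\mathcal H$ with kernel $h$ is bounded below by $-2H^2/T$. Also $\mathbb Eh^2\le4H^2$ and $|h|\le2T$.

We transfer the lower bound to a sample, in the spirit of Koltchinskii and Giné (2000). Let $z_1,\dots,z_m$ be independent standard Gaussian vectors in $\mathbb R^r$, and define

$$B_{ij}=\frac{h(z_i,z_j)}m,\qquad\widehat B_{ij}=\frac{\langle h(z_i,\cdot),\mathcal Hh(z_j,\cdot)\rangle}m.$$

The matrix $\widehat{\mathbf B}$ dominates $-2H^2/T$ times a Gram matrix whose expected trace is at most $4H^2$. Conditionally on $z_i,z_j$, the number $m(\mathbf B^3)_{ij}$ is an average of $m^2$ terms bounded by $8T^3$. All but $O(m)$ of them have mean $m\widehat B_{ij}$, and each is independent of all but $O(m)$ others. Therefore $\mathbb E\|\mathbf B^3-\widehat{\mathbf B}\|_F^2=O(T^6/m)$. With $\nu=\max(0,-\lambda_{\min}(\mathbf B))$, we obtain

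$$\mathbb E\nu^3\le8H^4/T+O(T^3/\sqrt m)=O(H^{-6}).$$

Now consider

$$\Psi=\sup_{|u_i|\le1}\Big(-\frac1{m^2}\sum_{i,j}h(z_i,z_j)\langle u_i,u_j\rangle\Big),\qquad\Sigma=\frac1{m^2}\sum_{i,j}W_T(z_i,z_j).$$

We have $\mathbb E\Psi\le\mathbb E\nu=O(H^{-2})$ and $\mathbb E\Sigma\le1+T/m$. Changing one sample changes either quantity by at most $8T/m$. By the bounded differences inequality (McDiarmid, 1989), each exceeds its mean by more than $H^{-2}$ with probability at most $e^{-H^{56}/32}$.

The $r\times q$ matrices with orthonormal rows have a $1/2$-net in operator norm of size at most $5^{rq}\le5^{H^2}$. A union bound shows that, with probability at least $1-e^{-H}$, we have $|\gamma_i|^2\le T$ for all $i$, and for every $\mathbf Q$ in the net the sample $z_i=\mathbf Q\gamma_i$ satisfies $\Psi=O(H^{-2})$ and $\Sigma\le2$.

Given the $u_i$, put $\mathbf A=m^{-1}\sum_iu_i\gamma_i^\top$. Its row space has dimension at most $r$, so some $\mathbf Q$ in the net satisfies $\|\mathbf A\mathbf Q^\top\|_F\ge\|\mathbf A\|_F/2$. On the corresponding sample, $V=V_T=W_T-h$. Hence

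$$\frac\rho4\|\mathbf A\|_F^2\le\frac1{m^2}\sum_{i,j}V(z_i,z_j)\langle u_i,u_j\rangle\le\eta\Sigma+\frac Tm+\Psi\le2\eta+O(H^{-2}).\qquad■$$

### 6.2 The Hard Kernel

Let $n$ be the largest power of two with $2n\le k$. Set

$$m=\lfloor\sqrt N\rfloor,\quad H=m^{1/80},\quad t=\lfloor\tfrac12\log_2m\rfloor,\quad\beta=\frac\varepsilon{1600k},\quad\theta=\frac{24\varepsilon}n,\quad\eta=12001\,\theta,\quad\rho=200\,\eta.$$

Let $D=2^L$ be the smallest power of two exceeding $C_1(k/\varepsilon)^2$, where $C_1$ is a large constant. Put $q=tD$ and

$$r=\min\big\{q,\ \lfloor(\log H)/(2\rho^2)\rfloor\big\}=\Omega(k^2\varepsilon^{-2}\log N).$$

The hypotheses of Theorem 8 ensure that $q\le H$, $1/H\le\eta$ and $\rho\le1/6$. They also make $L^2\varepsilon$ smaller than any prescribed absolute constant.

*Random vectors.* Split $\mathbb R^q$ into $D$ blocks of size $t$, indexed by $b\in\{0,1\}^L$. Each block contains a cube $\{\pm1\}^t/\sqrt t$. Draw independent standard Gaussian vectors $\gamma_1,\dots,\gamma_m\in\mathbb R^q$. Let $x^0_{i,b}$ be the vertex of cube $b$ given by the signs of $\gamma_i$ in that block.

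For each $i$, apply the $L$ layers of the Walsh–Hadamard transform to these $D$ vectors. Layer $l$ replaces each pair whose indices differ only in bit $l$ by its sum and its difference, both divided by $\sqrt2$. Denote the results by $x^l_{i,b}$. They are orthonormal for fixed $i$ and $l$. The outputs have the form

$$y_{i,b}:=x^L_{i,b}=\operatorname{sign}(\gamma_{i,b})/\sqrt q,$$

where $\gamma_{i,b}$ is $\gamma_i$ with its blocks multiplied by signs that depend only on $b$. For fixed $b$, the $\gamma_{i,b}$ are independent standard Gaussian vectors.

Fix an outcome with the following properties.

- (P1) Each vertex of cube $b$ equals $x^0_{i,b}$ for at most $2m/2^t$ indices $i$.
- (P2) $|\langle y_{i,b},y_{i',b'}\rangle|\le\beta/4$ whenever $i\ne i'$.
- (P3) For each $b$, we have $\|m^{-1}\sum_i\gamma_{i,b}\gamma_{i,b}^\top\|\le2$ and $\|m^{-1}\sum_i\operatorname{sign}(\gamma_{i,b})\gamma_{i,b}^\top-\sqrt{2/\pi}\,\mathbf I\|\le0.04$.
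- (P4) For each $b$, the sample $(\gamma_{i,b})_i$ satisfies the conclusion of Lemma 9.

Each property holds with probability close to one. For (P1), use Chernoff's bound and $m/2^t\ge\sqrt m$. For (P2), Hoeffding's bound gives failure probability at most $2(mD)^2e^{-q\beta^2/32}$, which is small when $C_1$ is large. For (P3), the expected squared Frobenius deviations are $O(q^2/m)$, so Markov's inequality and a union bound suffice. Property (P4) fails with probability at most $De^{-H}$.

*The points.* The *core* consists of the following unit vectors.

- The *leaves* $\pm y_{i,b}$, divided into groups $X_j$. Each group has $n/2$ antipodal pairs with the same $i$.
- A group $Y_j$ for each $X_j$, and one group $Z$ of *hubs*. Each has $n/2$ antipodal pairs along new orthogonal directions.
- A set of $k+1$ *sinks*, along further orthogonal directions.

The *auxiliary* points are the cube vertices, the vectors $x^l_{i,b}$ with $0<l<L$, and arbitrary unit vectors that bring the total to $N$. Take one more orthogonal unit vector $w$. Let $\mathbf K^0$ be the Gram matrix of the vectors $(x+w)/\sqrt2$ for core points and $(x-w)/\sqrt2$ for auxiliary points.

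*The neighbor graph.* Join $X_j$ and $Y_j$ completely, with arcs in both directions. Draw an arc from every leaf to every hub. Arrange all points of $\bigcup_jY_j$ along a directed path in which consecutive points belong to different groups, and draw an arc from every hub to the start of this path. Join the sinks to one another in both directions. Finally, add arcs to sinks until every core point has out-degree $k$.

Assign distinct heights that decrease from the leaves to the hubs, then along the path, and then to the sinks. Every one-way arc goes downward. Define the *level* of a one-way edge to be the height of its tail, and that of a two-way edge to be the smaller height of its ends. The out-edges of a point are then exactly its incident edges of level at most its own height.

Apply Proposition 2 to $\mathbf K^0$ with $\varepsilon/2$, using offsets in $[3\beta/4,\beta]$ that strictly decrease with the level. Every edge has $K^0_{ij}=1/2$. By (P2), every non-edge at a core point has $K^0_{ij}\le1/2+\beta/8$. Since $\beta/8+\beta/2<3\beta/4$, the $k$ nearest neighbors of each core point in the resulting kernel are its out-neighbors. An arbitrarily small perturbation of the unit feature vectors removes all ties. This defines $\mathbf K$, and $\max_{i,j}|K_{ij}-K^0_{ij}|<\varepsilon$.

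### 6.3 Consequences of the Neighbor Constraints

Let $f$ be a feature map of a kernel $\widetilde{\mathbf K}$ as in Theorem 8. Its inner products are within $2\varepsilon$ of those of $\mathbf K^0$, and its squared distances are within $8\varepsilon$. Let $o$ be the centroid of $f(Z)$. Define

$$g(x)=\sqrt2\,(f(x)-o)\ \text{ on core points},\qquad g(x)=\sqrt2\,(f(x)+o)\ \text{ on auxiliary points}.$$

For the vectors defining $\mathbf K^0$, these formulas would return $x$ itself. Their coefficients have absolute sum at most $2\sqrt2$. Hence, for all points $x,x'$,

$$|\langle g(x),g(x')\rangle-\langle x,x'\rangle|\le\xi:=16\varepsilon.\tag{12}$$

On the leaves, the neighbor constraints improve the upper bound by a factor of order $k$.

**Lemma 10** *There are numbers $e_x\ge0$, with average at most $4\theta$ over the leaves, such that distinct leaves satisfy*

$$\langle g(x),g(x')\rangle\le e_x+e_{x'}+2\theta.$$

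**Proof** For a core point $v$, let $R_v$ be the largest squared distance from $f(v)$ to the image of an out-neighbor. Then $|R_v-1|\le8\varepsilon$. For a group $A$, let $R_A$ be the average of $R_v$ over $A$, and put

$$\operatorname{Var}(A)=\frac1{2n^2}\sum_{v,v'\in A}|f(v)-f(v')|^2.$$

Distinct core points with no arc between them have squared distance at least $(R_v+R_{v'})/2$. Antipodal points have squared distance at least $2-8\varepsilon\ge(2-24\varepsilon)(R_v+R_{v'})/2$. No group contains an arc, so

$$\operatorname{Var}(A)\ge(1-\theta)R_A/2.\tag{13}$$

The mean squared distance between $f(X_j)$ and $f(Y_j)$ is at least $\operatorname{Var}(X_j)+\operatorname{Var}(Y_j)$ and at most $R_{Y_j}$. Thus

$$R_{X_j}\le\frac{1+\theta}{1-\theta}R_{Y_j}\le(1+4\theta)R_{Y_j}.$$

A one-way arc $v\to v'$ forces $R_{v'}<R_v$. Consequently $R_{Y_j}<R_Z<R_x$ for every $j$ and every leaf $x$. The numbers $e_x=R_x/R_Z-1$ are therefore nonnegative, with average at most $4\theta$.

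Every hub is a neighbor of every leaf $x$, so (13) gives

$$|f(x)-o|^2\le R_x-\operatorname{Var}(Z)\le R_Z\big(\tfrac12+e_x+\tfrac\theta2\big).$$

Distinct leaves satisfy $|f(x)-f(x')|^2\ge R_Z(1+(e_x+e_{x'})/2)$. By polarization,

$$\langle g(x),g(x')\rangle\le R_Z\big((e_x+e_{x'})/2+\theta\big),$$

and $R_Z\le2$. ■

### 6.4 Consequences of the Approximation

**Lemma 11** *There is a matrix $\mathbf M$ with $\|\mathbf M\|_F^2\ge(1-10\xi)q$ such that*

$$\frac1{mD}\sum_{i,b}|g(y_{i,b})-\mathbf My_{i,b}|^2\le49L^2\xi.$$

**Proof** Expand $g$ in the Fourier–Walsh basis of one cube. Let $a_0$, $a_1$ and $a_2$ be its Fourier weights in degree 0, degree 1 and degrees at least 2. Average (12) over equal pairs, independent pairs and $1/2$-correlated pairs of vertices. This gives, respectively,

$$|a_0+a_1+a_2-1|\le\xi,\qquad a_0\le\xi,\qquad a_0+\frac{a_1}2+\frac{a_2}4\ge\frac12-\xi.$$

Hence $a_2\le8\xi$ and $a_1\ge1-10\xi$. The degree-one part of $g$ is a linear map on this block with squared Frobenius norm $ta_1$, and it approximates $g$ with mean squared error at most $9\xi$. Combine these maps over the blocks to form $\mathbf M$.

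By (P1), the root mean square of $|g(x^0_{i,b})-\mathbf Mx^0_{i,b}|$ over $(i,b)$ is at most $\sqrt{18\xi}$. For each relation $x=(x'\pm x'')/\sqrt2$ in the transform, (12) gives

$$\big|g(x)-(g(x')\pm g(x''))/\sqrt2\big|^2\le(1+\sqrt2)^2\xi\le6\xi.$$

Each layer acts orthogonally on the previous errors, so it increases their root mean square by at most $\sqrt{6\xi}$. The final value is at most $\sqrt{18\xi}+L\sqrt{6\xi}\le7L\sqrt\xi$. ■

**Proof of Theorem 8** Suppose that $f$ takes values in $\mathbb R^r$. The average of $e_{y_{i,b}}$ over $(i,b)$ is at most $8\theta$. By Markov's inequality, some $b$ satisfies both

$$\frac1m\sum_ie_{y_{i,b}}\le24\theta\qquad\text{and}\qquad\frac1m\sum_i|g(y_{i,b})-\mathbf My_{i,b}|^2\le147L^2\xi.$$

Fix this $b$. Put $u_i=g(y_{i,b})/2$ if $e_{y_{i,b}}\le24000\,\theta$, and $u_i=0$ otherwise. The second case occurs for at most $m/1000$ indices. By (12) and Lemma 10, $|u_i|\le1$ and $\langle u_i,u_j\rangle\le\eta$ for $i\ne j$.

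The root mean square of $|2u_i-\mathbf My_{i,b}|$ is at most $L\sqrt{147\xi}+\sqrt{2/1000}\le0.1$. Property (P3) now yields

$$\Big\|\frac2m\sum_iu_i\gamma_{i,b}^\top\Big\|_F\ge0.75\,\frac{\|\mathbf M\|_F}{\sqrt q}-0.1\sqrt2\ge\frac12.$$

By (P4), $\rho/16\le8\eta+1/H\le9\eta$. This contradicts $\rho=200\eta$. Hence $\operatorname{rank}\widetilde{\mathbf K}>r$. ■

## 7. Applications

In this section we return to the learning problems studied by Zhuang et al. (2011).

### 7.1 Kernel Learning from Pairwise Constraints

NPKL minimizes $\operatorname{tr}\mathbf{LK}$ plus a loss that depends on the entries of $\mathbf K$ at must-link and cannot-link pairs. Here $\mathbf L$ is the normalized Laplacian of a similarity graph.

**Corollary 12** *Suppose the similarity edges and the constrained pairs together form a $k$-sparse graph. For every $\mathbf K\succeq\mathbf 0$ and $0<\varepsilon\le1/2$, there is a kernel of rank $O(k^2\varepsilon^{-2}\log N)$ that agrees exactly with $\mathbf K$ on all these pairs. For any loss function, its objective value exceeds that of $\mathbf K$ by at most $2\varepsilon\operatorname{tr}\mathbf K$.*

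**Proof** Set aside the zero rows, normalize $\mathbf K$, and apply Proposition 2 with zero offsets. Undo the normalization and divide by $1-\varepsilon$. The entries on edges are restored, and each diagonal entry grows by a factor of at most $1+2\varepsilon$. Since $0\le L_{ii}\le1$, the claim follows. ■

### 7.2 Structure Preserving Embedding and Unfolding

When the SPE graph is the $k$-nearest-neighbor graph of a data set, Theorems 3 and 4 give low-rank kernels that satisfy every neighbor constraint with zero slack and remain close to the data. The kernel of Theorem 4 also satisfies the local distance equations of maximum variance unfolding (Weinberger et al., 2004), once each squared length $t^2$ is replaced by $\varphi(t)\in[t^2,(1+\varepsilon/2)t^2]$.

Neither construction calls a semi-definite programming solver. Given the neighbor lists and the randomly projected features, Theorem 3 solves one linear system of order at most $2k$ per point. This takes $O(Nk^4\varepsilon^{-2}\log N)$ arithmetic operations in total.

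## 8. Conclusion

We showed that dimension reduction can keep every nearest neighbor without any gap assumption. For relative error, the dimension is polynomial in $k$, $1/\varepsilon$ and $\log(N\Phi)$, and the dependence on the spread cannot be removed. For entrywise approximation of normalized kernels, the optimal rank is $\Theta(k^2\varepsilon^{-2}\log N)$ in the range of Theorem 8.

We have not determined the best exponents in Theorem 4, and the matching lower bound does not cover $\varepsilon>c/\log^2k$. Like NPKL itself, the constructions are transductive: their guarantees concern the given data and do not extend to new queries.
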